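# The Upper- and Lower-Level Oracle Complexity of Convex Simple Bilevel Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many times each objective must be queried to solve a convex simple bilevel problem. Let $N_f$ and $N_g$ be the costs of minimizing the upper- and lower-level objectives separately, and let $\mu$ be the initial upper-level gap divided by the target accuracy. The method of Zhang, Chen, Xu and Zhang finds a weak optimal solution with $O(\max\{N_f,N_g\}\log\mu)$ calls to each objective. We give a deterministic method that simultaneously uses $O(N_f)$ upper-level calls and $O(N_g(\log\log\log\mu)^{2\nu/(1+3\nu)})$ lower-level calls whenever $N_f,N_g\ge\log\mu$. Here $\nu\in[0,1]$ is the Hölder exponent of the lower-level gradient, and the upper level may have a different exponent. We prove that both counts are optimal up to constants, even among randomized algorithms.

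## 1 Introduction

We consider the simple bilevel problem

$$
\min_{x\in\mathcal Z} f(x)\quad\text{s.t.}\quad x\in\arg\min_{z\in\mathcal Z} g(z), \tag{1}
$$

with convex objectives $f,g$ and a compact convex set $\mathcal Z$ of diameter at most $D$. Write $f^*$ for the value of (1) and $g^*=\min_{\mathcal Z}g$. Zhang, Chen, Xu and Zhang [1] showed that zero-respecting methods cannot approximate $f^*$ from both sides. The standard goal is therefore an $(\epsilon_f,\epsilon_g)$-*weak optimal solution*, that is, a point $\hat x\in\mathcal Z$ with

$$
f(\hat x)-f^*\le\epsilon_f,\qquad g(\hat x)-g^*\le\epsilon_g. \tag{2}
$$

Suppose that $h\in\{f,g\}$ is Hölder smooth with exponent $\nu_h\in[0,1]$ and constant $H_h$. Lipschitz functions have $\nu_h=0$ and smooth functions have $\nu_h=1$. The optimal cost of minimizing $h$ alone [2, 3] is of order

$$
N_h=\left(\frac{H_hD^{1+\nu_h}}{\epsilon_h}\right)^{2/(1+3\nu_h)}.
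$$

When both objectives are Lipschitz or both are smooth, the method FC-BiO of [1] attains (2) with $O(\max\{N_f,N_g\}\log\mu)$ calls to each objective. Here $\mu\epsilon_f$ is the length of its initial search interval.

This guarantee has two weaknesses. First, it exceeds the known lower bound by a logarithmic factor, and closing that gap is posed as an open problem in [1]. Second, the easier objective is queried as often as the harder one. This wastes a polynomial factor when the accuracies or the smoothness classes differ.

We address both. Let $T_f$ and $T_g$ count the calls to the two objectives, and put

$$
\Lambda=\ln\ln\ln\mu,\qquad \theta=\frac{2\nu_g}{1+3\nu_g}.
$$

For $N_f,N_g\ge\ln\mu$, we prove that the optimal counts are

$$
T_f=\Theta(N_f),\qquad T_g=\Theta\big(N_g\Lambda^{\theta}\big), \tag{3}
$$

and that a single algorithm attains both. The table shows the four basic cases, with $\epsilon_f=\epsilon_g=\epsilon$, $\mu\asymp1/\epsilon$ and all other parameters fixed.

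| $f$ | $g$ | FC-BiO, calls to each | Optimal $T_f$ | Optimal $T_g$ |
|---|---|---|---|---|
| Lipschitz | Lipschitz | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| smooth | Lipschitz | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ |
| Lipschitz | smooth | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-2}$ | $\epsilon^{-1/2}\sqrt\Lambda$ |
| smooth | smooth | $\epsilon^{-1/2}\log(1/\epsilon)$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}\sqrt\Lambda$ |

Our contributions are the following.

- We prove that the factor $\Lambda^\theta$ is necessary for every randomized algorithm, even if $f$ is a known linear function (Theorem 4.2).
- We give a deterministic algorithm that attains (3) for every pair of Hölder exponents (Theorem 5.1). It needs no error bound and no bound on a Lagrange multiplier. The entire cost of the bilevel structure thus falls on the lower-level oracle.

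## 2 Related work

We state earlier rates for $\epsilon_f=\epsilon_g=\epsilon$.

**Prior results on Lipschitz problems.** Kaushik and Yousefian [4] obtained $O(\epsilon^{-4})$, Shen et al. [5] obtained $O(\epsilon^{-3})$, and [1] obtained $\tilde O(\epsilon^{-2})$. Once $g^*$ has been estimated, Polyak's switching subgradient method [6] gives a joint count of $O(\epsilon^{-2})$. In this setting, therefore, only the separation of the two counts is new. Merchav and Sabach [7] treat a nonsmooth $f$ with a smooth $g$, at slower rates than (3).

**Prior results on smooth problems.** Cao et al. [8] obtained $O(1/\epsilon)$ without an error bound. The rate $\tilde O(\epsilon^{-1/2})$ was reached by Wang et al. [9] using projections onto sublevel sets of $f$, by [1] without them, and by Jiang et al. [10] for composite objectives. Each of these three works searches for the optimal level and loses at least one logarithmic factor.

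**Comparison with methods for functionally constrained problems.** The bound of Zhang and Lan [11] depends on an optimal Lagrange multiplier, which need not exist for (1). Deng, Lan and Lin [12] handle Hölder smooth constraints. Their bound is the single-level rate times the smaller of $\log(1/\epsilon)$ and a function of the multiplier. Theorem 4.2 shows that, for $\nu_g>0$, no absolute constant can replace this factor.

**Comparison with sliding methods.** Separate oracle counts for sums go back to Lan [13] and Lan and Ouyang [14]. See [15] for Hölder smooth terms and [16] for heterogeneous compositions. Our subroutine is a sliding method assembled from known ideas:

- linearization inside a known outer function [17, Section 2.3];
- contracted objectives [18];
- steps restricted to a ball [19], with damped momentum [20].

Sliding combined with bisection would still lose a factor $\log\mu$. We replace bisection by a search based on multiplicative weights [21] and the quantile summary of Greenwald and Khanna [22]. Our lower bound uses smoothed maxima as in [3] and random directions as in [23].

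## 3 Preliminaries

Norms are Euclidean unless indicated otherwise. We write $\mathcal B(c,\rho)$ for a closed ball and $[a]_+=\max\{a,0\}$. An oracle call to $h$ at $x$ returns $h(x)$ and a subgradient $h'(x)$. We call a convex function $h$ *$(\nu,H)$-smooth* if

$$
0\le h(y)-h(x)-\langle h'(x),y-x\rangle\le H\|y-x\|^{1+\nu}\qquad\text{for all }x,y\in\mathcal Z.
$$

An $L$-Lipschitz gradient gives $(\nu,H)=(1,L/2)$. Subgradients of norm at most $C$ give $(0,2C)$.

**Assumption 3.1.** The set $\mathcal Z$ is compact and convex with diameter at most $D$. The functions $f$ and $g$ are convex, and are $(\nu_f,H_f)$-smooth and $(\nu_g,H_g)$-smooth respectively.

**Assumption 3.2.** A number $\mu\ge e^{e^e}$ with $f^*-\min_{\mathcal Z}f\le\mu\epsilon_f$ is known.

One call at any $x_0\in\mathcal Z$ supplies such a $\mu$, because $f$ varies by at most $\|f'(x_0)\|D+H_fD^{1+\nu_f}$ on $\mathcal Z$.

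**Assumption 3.3 (algorithm class).** An algorithm knows $\mathcal Z$ and the parameters above, and may be randomized. It makes at most $T_f$ calls to $f$ and at most $T_g$ calls to $g$, at arbitrary points, and outputs a point of $\mathcal Z$. Other computations are not counted. It *solves the problem* if it attains (2) with probability at least $1/2$ on every instance, in every dimension.

Our method uses two tools.

**Definition 3.1 (contraction).** For $x\in\mathcal Z$ and $\alpha\in(0,1]$, set

$$
h_{x,\alpha}(z)=\frac{h((1-\alpha)x+\alpha z)-(1-\alpha)h(x)}{\alpha},\qquad z\in\mathcal Z.
$$

If $h$ is convex, then $h_{x,\alpha}(z)$ is convex in $z$ and nondecreasing in $\alpha$. In particular $h_{x,\alpha}\le h$. If $h$ is $(\nu,H)$-smooth, then $h_{x,\alpha}$ is $(\nu,\alpha^\nu H)$-smooth. One call to $h_{x,\alpha}$ costs two calls to $h$.

**Lemma 3.1 (Greenwald and Khanna [22]; see also [24, Sections 2 and 4]).** There is a deterministic procedure that reads $R$ distinct items of an ordered set and stores $O(\log R)$ of them at any time. Each stored item carries an integer $r_{\min}$, maintained as follows.

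1. A new item is stored with $r_{\min}$ one larger than that of its stored predecessor, or with $r_{\min}=1$ if it has none. The value $r_{\min}$ of each larger stored item increases by one.
2. Some items may then be discarded. The remaining values of $r_{\min}$ do not change.

At the end, for every $r\in\{1,\dots,R\}$, some stored item satisfies $r-R/32\le r_{\min}\le\operatorname{rank}\le r+R/32$. The rank is taken among all $R$ items, starting from the smallest.

## 4 The lower level is harder than a single-level problem

In this section $c>0$ and $N_0$ are absolute constants, and $N_f,N_g\ge N_0$. The first statement is the standard single-level bound, included for completeness.

**Theorem 4.1.** Every algorithm that solves the problem under Assumptions 3.1–3.3 has $T_f\ge cN_f$ and $T_g\ge cN_g$. Each bound holds even when the other objective is identically zero.

For $\nu_g>0$, the second bound can be strengthened.

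**Theorem 4.2.** Every algorithm that solves the problem under Assumptions 3.1–3.3 has

$$
T_g\ge c\,N_g\,\min\{\Lambda,\ \ln\ln N_g\}^{\theta}.
$$

This holds even when $f$ is a known linear function with Lipschitz constant at most $6\mu\epsilon_f/D$.

The hard lower-level objective is a smoothed maximum of pieces, arranged in chains at $k$ different scales. The upper-level objective permits some chains to be switched off, and hidden coin flips decide which ones. An algorithm learns a coin only by completing the corresponding chain. It must therefore either spend queries on learning coins or spend them on chains that turn out to be irrelevant. The resulting loss is $k^\theta$, and encoding $k$ scales requires $\mu$ to be triply exponential in $k$. Appendix A contains the proofs.

## 5 Optimal methods for weak optimal solutions

### 5.1 Our proposed algorithm

All oracle calls are made on behalf of one subroutine, $\mathrm{Slide}(\phi,\psi,\Psi,S)$. Its inputs are two convex functions $\phi,\psi$, a known outer function $\Psi:\mathbb R^2\to\mathbb R$, and a compact convex set $S\subseteq\mathcal Z$. It returns a point $z\in S$ and an explicitly known continuous convex *model* $\omega$ such that

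$$
\omega\le\Psi(\phi,\psi)\ \text{ on }\mathcal Z,\qquad \Psi(\phi(z),\psi(z)-\sigma)\le\min_S\omega+1. \tag{4}
$$

The shift $\sigma$ equals $0$ throughout this subsection. Section 5.2 gives the cost of the subroutine and treats $\nu_g=0$, where $\sigma=1$ is used.

**Problem reformulation.** Multiply $f$ by $70/\epsilon_f$ and $g$ by $70/\epsilon_g$, and replace $\mu$ by $70\mu$. Then $f^*-\min_{\mathcal Z}f\le\mu$, and errors of at most $70$ suffice at both levels. The single-level costs at accuracy $1$ are now $O(N_f)$ and $O(N_g)$.

One call of Slide with $\phi=g$, $\psi=0$, $\Psi(a,b)=a$ and $S=\mathcal Z$ gives $\hat g^*\in[g^*,g^*+1]$. Following [1], we set

$$
\tilde g=g-\hat g^*,\qquad \hat f^*=\min\{f(x):x\in\mathcal Z,\ \tilde g(x)\le0\}\le f^*.
$$

**Candidate levels.** Coarse solutions of penalized problems give a short list of levels, one of which is good enough.

**Lemma 5.1.** With $O(N_f+\log\mu)$ calls to $f$ and $O(N_g+\log\mu)$ calls to $g$, one can compute levels $t_1\le\dots\le t_n$, where $3\le n=O(\log^3\mu)$, such that some index $j^*$ and some $x^\circ\in\mathcal Z$ satisfy

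$$
f(x^\circ)\le t_{j^*}\le\hat f^*+1,\qquad \tilde g(x^\circ)\le2. \tag{5}
$$

**Level search.** The index $j^*$ is unknown. Algorithm 1 keeps a weight $w_j$ and a center $c_j$ for each level. It also keeps several partial accelerated runs, which we call *paths*. A path is a pair $(x,i)$ consisting of its current point and its number of steps. The empty path is $(x_0,0)$.

An attempt to extend a path either succeeds or produces a cut that moves the centers. Since a step taken at too high a level can spoil a path, several paths must be kept. Lemma 3.1 decides which ones.

Let $M=\lceil\ln n\rceil$ and $R=(16M)^2$. Let $K=O(\log R)=O(\Lambda)$ be one more than the storage bound of Lemma 3.1. Put

$$
\kappa=\frac1{16M},\qquad \rho=\frac{D}{\sqrt{RK}},\qquad \chi(d)=\frac{M}{D^2}\,[2\rho d-\rho^2]_+ .
$$

**Algorithm 1 (level search).** Set $w_j=1$ and $c_j=x_0$ for all $j$. In each round $r=1,\dots,R$, do the following.

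1. For the empty path and for each stored path $(x,i)$, repeat the following *test* until it succeeds.
   - Let $m$ be the smallest index with $\sum_{j\le m}w_j\ge\frac12\sum_jw_j$. Let $c=\sum_{j\le m}w_jc_j\big/\sum_{j\le m}w_j$.
   - Put $\alpha=2/(i+2)$ and $S=\mathcal Z\cap\mathcal B(c,\rho)$, and compute
$$
(z,\omega)=\mathrm{Slide}\left(\frac{f_{x,\alpha}-t_m}{K(1+\alpha R)},\ \frac{\tilde g_{x,\alpha}-2}{1+\alpha R},\ \max,\ S\right).
$$
   - If $\min_S\omega\le0$, the test succeeds. The *extension* of the path is $((1-\alpha)x+\alpha z,\ i+1)$.
   - Otherwise let $\mathcal C=\{v\in\mathcal Z:\omega(v)\le0\}$. For each $j\le m$, project $c_j$ onto $\mathcal C$, let $d_j$ be the distance moved, and multiply $w_j$ by $1-\chi(d_j)$. If $\mathcal C$ is empty, leave $c_j$ fixed and use $d_j=\rho$.
2. Let $m_r$ be the largest index $m$ used in this round. Multiply $w_j$ by $1-\kappa$ for all $j\ge m_r$.
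3. Feed the item $(m_r,r)$, ordered lexicographically, to the procedure of Lemma 3.1. The new item receives the extension of its stored predecessor's path, or of the empty path if it has no predecessor. Larger stored items replace their paths by their extensions. Smaller items keep their old paths.

Finally, select a stored item with $r_{\min}\ge R/16$ and rank at most $R/8$, and return the point of its path.

**Lemma 5.2.** Algorithm 1 returns $x\in\mathcal Z$ with $f(x)\le\hat f^*+66K$ and $\tilde g(x)\le67$. It makes $O(N_f+\log\mu)$ calls to $f$ and $O(N_gK^\theta+\log\mu)$ calls to $g$.

**Refinement.** Algorithm 1 tolerates an upper-level error of order $K$, which is why its count for $f$ has no overhead. A short final stage removes this error.

**Lemma 5.3.** From the output of Algorithm 1, one can compute $\hat x\in\mathcal Z$ with $f(\hat x)\le\hat f^*+1$ and $\tilde g(\hat x)\le67$. This takes $O(N_f+\log K)$ calls to $f$ and $O((N_g+1)\log K)$ calls to $g$.

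### 5.2 Subroutine and total complexity

**Proposition 5.1.** Let $\phi$ and $\psi$ be $(\nu_\phi,H_\phi)$-smooth and $(\nu_\psi,H_\psi)$-smooth. Let $S\subseteq\mathcal Z$ be nonempty, compact and convex, with diameter at most $r$. Let $\Psi$ be convex, nondecreasing in both arguments and $1$-Lipschitz in the first. Assume one of the following:

- (i) $\Psi$ is $1$-Lipschitz in its second argument, and $\sigma=0$;
- (ii) $\nu_\psi=0$, and $\sigma=1$.

Then (4) can be achieved with $O\big(1+(H_hr^{1+\nu_h})^{2/(1+3\nu_h)}\big)$ calls to $h$, simultaneously for $h=\phi$ and $h=\psi$.

For $\nu_g=0$, case (ii) allows an arbitrarily large penalty on $\tilde g$, so no level search is needed. For $\nu_g>0$, we combine the three stages above.

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, a deterministic algorithm that queries only points of $\mathcal Z$ finds an $(\epsilon_f,\epsilon_g)$-weak optimal solution with

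$$
T_f=O(N_f+\log\mu),\qquad T_g=O\big(N_g\Lambda^\theta+\log\mu\big).
$$

The first constant is absolute, and the second depends only on $\nu_g$.

If $N_g\ge\ln\mu$, then $\ln\ln N_g\ge\Lambda$. Theorems 4.1, 4.2 and 5.1 therefore give the following.

**Corollary 5.1.** Let $N_f,N_g\ge\max\{N_0,\ln\mu\}$. Up to constants, the problem can be solved with budgets $(T_f,T_g)$ if and only if $T_f\gtrsim N_f$ and $T_g\gtrsim N_g\Lambda^\theta$. This holds for both deterministic and randomized algorithms.

In particular, extra calls to one objective cannot reduce the order of the count for the other.

## 6 Conclusion and future work

We have characterized the numbers of upper- and lower-level queries needed for a weak optimal solution. The upper level costs the same as a single-level problem. The lower level costs an additional factor $\Lambda^\theta$, which equals $1$ for Lipschitz objectives and $\sqrt{\ln\ln\ln\mu}$ for smooth ones. Randomization does not remove this factor.

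Three limitations remain. Our bounds need not match when one of $N_f,N_g$ is smaller than $\ln\mu$. We count only oracle calls, and the auxiliary convex problems in our method are heavier than those of FC-BiO. Finally, we assume exact oracles, so stochastic problems are not covered.

## A Proofs for Section 4

Symbols introduced in this appendix are local to it.

### A.1 Construction of the hard instance

Fix integers $k\ge2$ and $d\ge8k$, and put

$$
Q=d2^k,\qquad u=\frac1{2Q},\qquad C^2=\frac{30Q}{k},\qquad L=\frac{12C^2}{u},
$$

$$
n=2^{2^k},\qquad \zeta=\frac{8\cdot10^4k^5}{d},\qquad B=e^{\zeta kQ},\qquad \Gamma=16B.
$$

The number $B=\exp(8\cdot10^4k^62^k)$ depends only on $k$. We assume that $d$ is large enough that $nB^2\le C^2$.

**Chains.** Chains are indexed by $m\in\{1,\dots,\bar m\}$, where $\bar m=2^k-1$. Chain $m$ has *rank* $i$ if $m$ is an odd multiple of $2^{i-1}$. Its *start* is then $s(m)=m-2^{i-1}$ and its *span* is $(s(m),m]$. These are the intervals of a Fenwick tree [25], and any two are nested or disjoint. If $m'\ne m$ lies in the span of $m$, we call $m$ an *ancestor* of $m'$, and $m'$ a *descendant* of $m$.

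Each chain of rank $i\ge2$ is *marked* independently with probability $4/(i+2)$. Chains of rank $1$ are never marked.

**Thresholds.** Begin with the interval $J=\{1,\dots,n\}$. For $c=1,\dots,\bar m$, do the following.

1. Take the chains $m$ with $s(m)=c-1$ in decreasing order of rank. For each, set $t_m=\max J$, let $U_m$ be the upper half of $J$, and replace $J$ by its lower half.
2. If chain $c$ is marked, replace $J$ by $U_c$.

There are fewer than $2^k$ halvings, so the procedure is well defined. Put $j^*=t_{\bar m}$.

**Lemma A.1.** The thresholds have the following properties.

- (a) The threshold $t_m$ depends only on the marks of chains with index at most $s(m)$.
- (b) If $A\le s(m)$ and $A$ has no marked ancestor with index at most $s(m)$, then $t_m\le t_A$.
- (c) If $A$ has a marked ancestor, then $t_A<j^*$.

*Proof.* Part (a) is immediate. For (b), consider the interval $J$ just before $t_A$ is assigned. Later intervals can leave it only through step 2 for a chain that received its threshold before $A$ and has not yet undergone step 2. Such a chain is an ancestor of $A$.

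For (c), let $c$ be the largest marked ancestor of $A$. Then $t_A$ lies in the lower half chosen at $c$. After step 2 for $c$, all intervals stay within $U_c$. Hence $j^*\in U_c$. ∎

**Pieces.** A chain $m$ of rank $i$ has one *piece* $e$ for each *height*

$$
p_e\in\{ds(m)+i,\ ds(m)+2i,\ \dots\},\qquad p_e\le dm-k.
$$

Write $i_e=i$, $t_e=t_m$ and $C_e=C\sqrt i$. There are at most $Q/(2i)$ pieces of rank $i$, and hence at most $kQ$ pieces in total.

Number the pieces $\iota_e=0,1,\dots$, first by chain index and then by height. Give piece $e$ the *slope* $B_e=\exp(\zeta(\iota_e+\xi_e))$, where the $\xi_e$ are independent and uniform on $[0,1]$. The slopes lie in $[1,B]$ and are nondecreasing in $\iota_e$. Let $(v_e)$ be a uniformly random orthonormal family in $\mathbb R^q$, with $q$ large. Marks, slopes and directions are mutually independent.

For $z=(x,y)\in\mathbb R^q\times\mathbb R^n$, define

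$$
Y_t(y)=\sum_{j\ge t}[y_j]_+,\qquad a_e(y)=1-up_e-B_eY_{t_e}(y),\qquad \ell_e(z)=a_e(y)-C_e\langle v_e,x\rangle,
$$

$$
h(z)=B\sum_j[-y_j]_++\max\Big\{0,\ \|x\|-1,\ \max_e\ell_e(z)\Big\}.
$$

Since $B_e\le B$, each function $B\sum_j[-y_j]_++\ell_e$ is convex. Hence $h$ is convex. The instance is

$$
g(z)=\min_{z'}\Big\{h(z')+\frac L2\|z'-z\|^2\Big\},\qquad f(z)=\sum_{j=1}^n\Gamma^jy_j,
$$

$$
\mathcal Z=\Big\{(x,y):\|x\|\le1,\ y\ge0,\ \sum_jy_j\le1\Big\}.
$$

The diameter of $\mathcal Z$ is less than $3$. The function $h$ is Lipschitz with constant $\sqrt{kC^2+nB^2}\le\sqrt{60Q}$, and so is its Moreau envelope $g$. The gradient of $g$ is Lipschitz with constant $L=720Q^2/k$. Taking a weighted geometric mean of the two resulting bounds gives, for every $\nu\in[0,1]$,

$$
\|\nabla g(z)-\nabla g(\tilde z)\|\le720\,Q^{(1+3\nu)/2}k^{-\nu}\,\|z-\tilde z\|^\nu. \tag{6}
$$

**Lemma A.2.** With probability at least $0.9$, we have $g^*=0$ and $f^*\le\Gamma^{j^*-1}$.

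*Proof.* Let $x^\circ=\sum_{e:\,t_e\ge j^*}v_e/C_e$. Let $y^\circ$ be the $(j^*-1)$-th unit vector, or $0$ if $j^*=1$. Every $\ell_e$ is nonpositive at $(x^\circ,y^\circ)$. Since $0\le g\le h$, both claims hold whenever $\|x^\circ\|\le1$.

By Lemma A.1(c), only chains without marked ancestors contribute to $x^\circ$. A chain of rank $i$ has an ancestor of rank $j>i$ exactly when the binary digit of weight $2^{j-1}$ in its index is zero. Averaged over the chains of rank $i$, the probability of having no marked ancestor is therefore

$$
\prod_{j=i+1}^k\Big(1-\frac2{j+2}\Big)=\frac{(i+1)(i+2)}{(k+1)(k+2)}\le\frac{6i^2}{k^2}.
$$

Consequently

$$
\mathbb E\|x^\circ\|^2\le\sum_{i=1}^k\frac Q{2i}\cdot\frac1{iC^2}\cdot\frac{6i^2}{k^2}=\frac1{10}.
$$

Markov's inequality finishes the proof. ∎

### A.2 An ideal oracle

Fix the internal randomness of the algorithm. We run it against an ideal oracle that keeps a set of *revealed* pieces, initially empty. The other pieces are *hidden*.

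A chain is *complete* if all its pieces are revealed. The *position* $c$ is the smallest index of an incomplete chain, or $\bar m+1$ if there is none. A chain is *open* if its span contains $c$. The *frontier* consists of the hidden piece of smallest height in each incomplete open chain. Open chains are nested, so the frontier has at most $k$ pieces.

At a query $z=(x,y)$, say that $e'$ *beats* $e$ if

$$
a_{e'}(y)-\frac{ui_{e'}}3>a_e(y)+\frac{ui_e}3.
$$

This relation is transitive. The ideal oracle does the following.

1. It reveals each frontier piece that no frontier piece beats. We call these pieces *exposed*.
2. For each marked chain that has become complete, it reveals all pieces of all its descendants.
3. It returns the value and gradient at $z$ of the function defined like $g$, but with the revealed pieces only.

**Lemma A.3.** At each query, every hidden piece that is not exposed is beaten by a hidden piece.

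*Proof.* For frontier pieces this is the definition. Any other hidden piece of an open chain of rank $i$ is beaten by the frontier piece of that chain. Indeed, the latter has the same threshold, no larger slope, and height smaller by at least $i$.

Now let $m$ be incomplete and not open, so that $s(m)\ge c$. Among $c$ and its marked ancestors, let $A$ be the largest index that is at most $s(m)$. Chain $A$ is incomplete, since otherwise $c$ would be complete. Lemma A.1(b) gives $t_m\le t_A$, and so $Y_{t_m}\ge Y_{t_A}\ge0$. Compared with any piece of $m$, a hidden piece of $A$ has no larger slope and has height smaller by at least $k$. It therefore beats every piece of $m$. ∎

**Lemma A.4.** If $q$ is large enough, the following statements hold together with probability at least $0.99$.

- (a) All ideal answers equal the true answers for $g$.
- (b) The output $\hat z=(\hat x,\hat y)$ satisfies $g(\hat z)\ge a_e(\hat y)-ui_e/3$ for every piece $e$ that is still hidden.

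*Proof.* The ideal oracle does not use hidden directions. Given the marks, the slopes and the past, each hidden $v_e$ is thus uniform on the unit sphere of the orthogonal complement of the revealed directions. The next query or output therefore satisfies $\mathbb E\langle v_e,x\rangle^2\le\|x\|^2/(q-kQ)$. For large $q$, Markov's inequality and a union bound show that, with probability at least $0.99$,

$$
C_e|\langle v_e,x\rangle|\le u\|x\|/18 \tag{7}
$$

for every query or output and every piece hidden at that time. Assume that this event occurs.

Let $z$ be such a point, and let $z'=(x',y')$ attain the minimum defining $g(z)$. Then $L(z-z')\in\partial h(z')$. The $x$-part of this subgradient is a convex combination of the vectors $-C_ev_e$ and vectors of norm at most $1$. Each $y$-coordinate lies in $[-B,0]$. By orthonormality,

$$
|\ell_e(z')-\ell_e(z)|\le\frac{C_e^2+nB^2}{L}\le\frac{ui_e}6. \tag{8}
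$$

Suppose first that $\|x\|\le3$. Then (7) and (8) give $|\ell_e(z')-a_e(y)|\le ui_e/3$ for every hidden $e$. Since $g(z)\ge h(z')\ge\ell_e(z')$, this proves (b). Together with Lemma A.3, it also shows that each piece that stays hidden after the query is strictly below the maximum at $z'$.

If $\|x\|>3$, the last conclusion still holds. In that case $\|x'-x\|\le\sqrt{60Q}/L\le1/4$, and every hidden piece satisfies

$$
\ell_e(z')\le1+\frac{uk}6+\frac{u\|x\|}{18}<\|x\|-\frac54\le\|x'\|-1.
$$

In both cases, deleting the pieces that stay hidden leaves $h$ unchanged near $z'$. By convexity, $z'$ remains the minimizer in the definition of the envelope. The value and the gradient $L(z-z')$ are unchanged, which proves (a). ∎

### A.3 The position advances slowly

Suppose that the algorithm makes at most $T$ queries. Among the pieces exposed by a query, call the one of lowest rank the *leader*. Any other exposed piece is *dragged* if its height exceeds that of the leader by at most $d/2$. Let $X$ be the total number of exposed pieces that are not dragged.

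The random slopes keep $X$ small. They make it hard to advance chains at very different heights with a single query.

**Lemma A.5.** We have $\mathbb EX\le2T+10^{-4}Q$.

*Proof.* Call a query *tied* if it has leader $e'$ and exposes a piece $e$ with $p_e>p_{e'}+d/2$. Then $X$ is at most $T$ plus $k$ times the number of tied queries.

In a tied query, neither $e$ nor $e'$ is beaten by a frontier piece. Let $a^{\max}$ be the maximum of $a_{e''}(y)$ over the frontier pieces $e''\ne e'$. It follows that $|a_{e'}(y)-a^{\max}|\le uk$. Moreover $1-up_e\ge a_e(y)\ge a_{e'}(y)-uk$, which gives

$$
B_{e'}Y_{t_{e'}}(y)\ge u(d/2-k)\ge ud/4.
$$

Fix $y$ and the other slopes. These two conditions confine $\ln B_{e'}$ to an interval of length $8k/d$. Thus $\xi_{e'}$ lies in an interval of length $8k/(d\zeta)=\eta/k^2$, where $\eta=10^{-4}k^{-2}$.

Now fix a piece $e'$. Condition on all randomness except $\xi_{e'}$, and on a history after which $e'$ belongs to the frontier. At each earlier query, $e'$ was either outside the frontier or beaten. Increasing $\xi_{e'}$ preserves this, and by transitivity it changes none of the exposed sets. Hence $\xi_{e'}$ is conditionally uniform on an interval with right endpoint $1$. If that interval meets $[0,1-\eta]$, its length is at least $\eta$.

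So the conditional probability that the next query is tied with leader $e'$ and that $\xi_{e'}\le1-\eta$ is at most $k^{-2}$. Summing over the frontier and over the queries, the expected number of such tied queries is at most $T/k$.

Finally, each piece is a leader at most once, and the expected number of pieces with $\xi_{e'}>1-\eta$ is at most $\eta kQ$. Therefore

$$
\mathbb EX\le T+k\,(T/k+\eta kQ)=2T+10^{-4}Q.\qquad∎
$$

**Lemma A.6.** If $T\le10^{-4}Q$, the position reaches $\bar m$ with probability at most $0.04$.

*Proof.* Call a chain *earned* if all its pieces are exposed. Let $X_m$ be the contribution of chain $m$ to $X$. Pieces of rank $1$ are never dragged, so an earned chain of rank $1$ has $X_m=d-k\ge d/2$.

Let $m$ have rank $i\ge2$. If $m$ becomes earned at a query made at position $c$, put $r_m=m-c$. If it is never earned, put $r_m=0$. We claim that

$$
X_m\ge\frac{d\,r_m}{8i}. \tag{9}
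$$

Assume that $r_m\ge1$, and choose $j$ with $2^j\le r_m<2^{j+1}$. Every chain with index in $(m-2^j,m)$ has start at least $m-2^j\ge c$, so it has not yet been open. Thus every leader so far that belongs to a descendant of $m$ has height at most $d(m-2^j)$. The pieces of $m$ with heights in $(d(m-2^j)+d/2,\ dm-k]$ were therefore not dragged. Since $d\ge8k$, their number is at least

$$
\frac{d2^j-d/2-k}{i}-1\ge\frac{d2^{j-1}-2k}{i}\ge\frac{d2^{j-2}}{i}.
$$

This proves (9).

Until $m$ is complete, every open chain and every chain with a revealed piece has start less than $m$. By Lemma A.1(a), the run up to that moment does not use the mark of $m$. Hence $r_m$ is independent of this mark. If $m$ is earned and marked, step 2 of the oracle completes at most $r_m$ further chains on its account. By (9), the expected number of chains completed on account of $m$ is at most

$$
\frac4{i+2}\,\mathbb Er_m\le\frac{32}{d}\,\mathbb EX_m.
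$$

Each complete chain of rank $1$ is either earned or completed in this way. The expected number of such chains is thus at most $32\,\mathbb EX/d$. Reaching position $\bar m$ requires at least $2^{k-1}-1\ge2^{k-2}$ of them. By Markov's inequality and Lemma A.5, this has probability at most $128\,\mathbb EX/Q<0.04$. ∎

### A.4 Proofs of Theorem 4.1 and Theorem 4.2

**Failure on the hard instance.** Let $T\le10^{-4}Q$. With probability at least $0.85$, the conclusions of Lemmas A.2 and A.4 hold and the position stays below $\bar m$. Chain $\bar m$ has rank $1$ and no ancestor, so all its pieces are then hidden.

Suppose that the output satisfies $f(\hat z)\le f^*+1$. Then

$$
\Gamma^{j^*}Y_{j^*}(\hat y)\le f(\hat z)\le2\Gamma^{j^*-1},
$$

and so $BY_{j^*}(\hat y)\le1/8$. Applying Lemma A.4(b) to a piece of chain $\bar m$ gives

$$
g(\hat z)-g^*\ge\frac12-\frac18-\frac u3>\frac14.
$$

Averaging over the randomness of the algorithm, there is a fixed instance on which it finds a $(1,1/4)$-weak optimal solution with probability at most $0.15$.

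**Rescaling.** Use the domain $(D/3)\mathcal Z$ and the objectives $\epsilon_ff(3z/D)$ and $4\epsilon_gg(3z/D)$. By (6), the new lower-level objective is $(\nu_g,H_g)$-smooth if

$$
Q\le c_1N_gk^\theta,\qquad c_1=(36\cdot720)^{-2}. \tag{10}
$$

If $\Gamma^n\le\mu$, the new upper-level objective satisfies Assumption 3.2 and is $(6\mu\epsilon_f/D)$-Lipschitz.

*Proof of Theorem 4.1.* Drop the variable $y$ and use a single chain of rank $1$ with heights $1,\dots,Q$. Keep the formulas for $u$, $C$ and $L$, with $k=1$. Estimate (6) and the proof of Lemma A.4 still apply, and each query reveals one piece.

The function vanishes at $\sum_ev_e/C$, which lies in the unit ball. After fewer than $Q$ queries, some piece is still hidden. So with probability at least $0.99$ the output has value at least $1/2-u/3>1/4$. Rescale this function as in (10), use it as either objective, and let the other objective be zero. ∎

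*Proof of Theorem 4.2.* Let $k=\lfloor c_0\min\{\Lambda,\ln\ln N_g\}\rfloor$ for a small absolute constant $c_0$. If $k<2$, the claim follows from Theorem 4.1. Otherwise take $d=\lfloor c_1N_gk^\theta/2^k\rfloor$. We have

$$
nB^2=\exp(\exp(O(k))),\qquad \Gamma^n=\exp(\exp(\exp(O(k)))).
$$

For small enough $c_0$, it follows that $d\ge8k$, $nB^2\le C^2$ and $\Gamma^n\le\mu$. Condition (10) holds, and $Q\ge c_1N_gk^\theta/2$. Every algorithm that solves the problem therefore has

$$
T_g>10^{-4}Q\ge c\,N_g\min\{\Lambda,\ln\ln N_g\}^\theta.\qquad∎
$$

## B Proofs for Section 5

### B.1 Proof of Proposition 5.1

The subroutine consists of two nested applications of the following lemma.

**Lemma B.1.** Let $h$ be convex on a compact convex set $S$ of diameter at most $r$. Let $N\ge1$ be an integer, let $\delta>0$, and put $\rho=r/\sqrt N$. Suppose that a routine, given $x,c\in S$ and $\alpha\in(0,1]$, returns $z\in S$ and a continuous convex function $\omega$ with

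$$
h_{x,\alpha}(z)\le\min_{S\cap\mathcal B(c,\rho)}\omega+\delta(1+\alpha N).
$$

Then at most $4N$ calls to the routine produce $\bar x\in S$ and a convex combination $\bar\omega$ of the returned functions such that $h(\bar x)\le\min_S\bar\omega+13\delta$.

*Proof.* Put $\eta=\rho^2/(4\delta N)$ and $A_0=0$, and choose $x_0=c_0\in S$. At step $k$, let $a>0$ solve $a^2=\eta(A_k+a)$. Set $\alpha=a/(A_k+a)$, so that $a\alpha=\eta$. Call the routine at $(x_k,c_k,\alpha)$, and define

$$
c(\tau)=\arg\min_{v\in S}\Big\{\tau\omega(v)+\frac12\|v-c_k\|^2\Big\}.
$$

This point depends continuously on $\tau\ge0$, and $c(0)=c_k$. If $\|c(a)-c_k\|\le\rho$, take $\tau=a$ and call the step *full*. Otherwise take $\tau\in(0,a)$ with $\|c(\tau)-c_k\|=\rho$ and call the step *short*. Set

$$
c_{k+1}=c(\tau),\qquad A_{k+1}=A_k+\tau,\qquad x_{k+1}=\frac{A_kx_k+\tau z}{A_{k+1}}.
$$

We have $\tau/A_{k+1}\le\alpha$ and $\tau\alpha\le\eta$. Monotonicity of the contraction in $\alpha$ gives

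$$
A_{k+1}h(x_{k+1})-A_kh(x_k)\le\tau h_{x_k,\alpha}(z)\le\tau\omega(c_{k+1})+\tau\delta+\frac{\rho^2}4.
$$

For every $v\in S$, optimality of $c_{k+1}$ gives

$$
\tau\omega(c_{k+1})\le\tau\omega(v)+\frac12\big(\|v-c_k\|^2-\|v-c_{k+1}\|^2-\|c_{k+1}-c_k\|^2\big).
$$

Stop after $N$ full steps or $3N$ short steps, whichever comes first. Let $A$ and $\bar x$ be the final values, and let $\bar\omega$ be the average of the returned functions with weights $\tau$. Summing over the steps, we obtain for all $v\in S$

$$
A\big(h(\bar x)-\bar\omega(v)-\delta\big)\le\frac{r^2}2+\frac{\rho^2}4\,(n_{\rm full}-n_{\rm short}).
$$

If $n_{\rm short}=3N$, the right side is nonpositive. Otherwise $n_{\rm full}=N$, and the right side is at most $3r^2/4$. Each full step increases $\sqrt{A_k}$ by at least $\sqrt\eta/2$, so in this case $A\ge N^2\eta/4=r^2/(16\delta)$. The claim follows in both cases. ∎

*Proof of Proposition 5.1.* Put $\delta_0=1/182$. For $p\in\{\phi,\psi\}$, let $k_p$ be the smallest positive integer with

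$$
H_p(2r)^{1+\nu_p}\,k_p^{-(1+3\nu_p)/2}\le\delta_0.
$$

Call the function with the smaller $k_p$ *outer* and the other *inner*, breaking ties arbitrarily. Set $N=\min\{k_\phi,k_\psi\}$ and $N'=\lceil\max\{k_\phi,k_\psi\}/N\rceil$. We use two observations.

- (O1) By convexity of $\Psi$, a contraction of $\Psi(p_1,p_2)$ is at most $\Psi$ applied to the contractions of $p_1$ and $p_2$. Contraction leaves affine functions unchanged.
- (O2) Replace one argument of $\Psi$ by a linearization with error at most $E$, dropping the shift $\sigma$ if it is the second argument. If $\Psi$ is $1$-Lipschitz in that argument, its value decreases by at most $E$. For the second argument in case (ii), the value does not decrease, provided that $E\le1$.

Apply Lemma B.1 to $h=\Psi(\phi,\psi-\sigma)$ on $S$, with parameters $N$ and $14\delta_0$. We implement its routine at $(x,c,\alpha)$ as follows.

Put $S'=S\cap\mathcal B(c,r/\sqrt N)$ and $\delta'=\delta_0(1+\alpha N)$. In $\Psi(\phi_{x,\alpha},\psi_{x,\alpha}-\sigma)$, replace the outer function by its linearization at $c$ as in (O2), and call the result $\tilde h$. If $(\nu,H)$ are the parameters of the outer function, the linearization error on $S'$ is at most

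$$
\alpha^\nu H\,(r/\sqrt N)^{1+\nu}\le\delta_0(\alpha N)^\nu\le\delta'.
$$

For $\nu=0$ this error is at most $\delta_0\le1$, as (O2) requires in case (ii). Hence $h_{x,\alpha}\le\tilde h+\delta'$ on $S'$.

Next apply Lemma B.1 to $\tilde h$ on $S'$, with diameter bound $2r/\sqrt N$ and parameters $N'$ and $\delta'$. Its routine at $(x',c',\alpha')$ linearizes the twice contracted inner function at $c'$. This gives a function $\omega=\Psi(\ell_\phi,\ell_\psi)$ with affine $\ell_\phi,\ell_\psi$. The routine returns $\omega$ and a minimizer of $\omega$ over $S'\cap\mathcal B(c',2r/\sqrt{NN'})$. If $(\nu,H)$ now denote the parameters of the inner function, the linearization error on that set is at most

$$
(\alpha\alpha')^\nu H\Big(\frac{2r}{\sqrt{NN'}}\Big)^{1+\nu}\le\delta_0(\alpha N\alpha'N')^\nu\le\delta'(1+\alpha'N').
$$

Again the error is at most $1$ when $\nu=0$. By (O1) and (O2), this routine is valid.

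The inner application thus returns $z\in S'$ and $\bar\omega$ with

$$
h_{x,\alpha}(z)\le\min_{S'}\bar\omega+14\delta_0(1+\alpha N),
$$

which is what the outer application requires. The final error is $13\cdot14\,\delta_0=1$.

Contractions and linearizations are minorants on all of $\mathcal Z$, so every model is at most $\Psi(\phi,\psi)$ there. This proves (4). The outer function is called $O(N)$ times, and the inner function is called $O(NN')=O(\max\{k_\phi,k_\psi\})$ times. ∎

### B.2 Proofs in Section 5.1

*Proof of Lemma 5.1.* Let $I=\lceil\log_2\mu\rceil$ and $E=(I+1)^2$. For $\lambda\in\{1,2,4,\dots,2^I\}$, define

$$
P(\lambda)=\min_{\mathcal Z}\big(f+\lambda[\tilde g]_+\big)\le\hat f^*.
$$

Run Slide on $\mathcal Z$ with $\phi=f/(\lambda E)$, $\psi=\tilde g/E$ and $\Psi(a,b)=a+[b]_+$. Evaluating the penalized objective at its output gives $P_\lambda\in[P(\lambda),P(\lambda)+\lambda E]$. Since $2/(1+3\nu)\ge1/2$, each run makes $O(1+N_h/\sqrt E)$ calls to $h\in\{f,g\}$. The total is $O(I+N_h)$.

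The list consists of the numbers $P_\lambda-i\lambda/2$, for all these $\lambda$ and for $i=0,\dots,2E$.

Let $x_\lambda$ attain $P(\lambda)$, and put $s_\lambda=[\tilde g(x_\lambda)]_+$. Then $\lambda s_\lambda\le\hat f^*-\min_{\mathcal Z}f\le\mu$, so $s_{2^I}\le1$. If $s_1\le1$, take $x^\circ=x_1$ and a listed level in $[P(1),P(1)+1/2]$.

Otherwise there is $\lambda$ with $s_\lambda>1\ge s_{2\lambda}$. Put

$$
x^\circ=\frac1{s_\lambda}x_\lambda+\Big(1-\frac1{s_\lambda}\Big)x_{2\lambda}.
$$

We have $f(x_\lambda)\le P(2\lambda)-\lambda s_\lambda$ and $f(x_{2\lambda})\le P(2\lambda)$. Convexity gives $f(x^\circ)\le P(2\lambda)-\lambda$ and $\tilde g(x^\circ)\le2$. The levels generated by $2\lambda$ have spacing $\lambda$, and they run from at least $P(2\lambda)$ down to at most $P(2\lambda)$. One of them therefore lies in $[P(2\lambda)-\lambda,\ P(2\lambda)]$, and it satisfies (5). ∎

*Proof of Lemma 5.2.* Let $j^*$ and $x^\circ$ satisfy (5). At any moment, let $W$ be the total weight, $F$ the number of failed tests, and $V$ the number of finished rounds with $m_r\le j^*$.

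**The weight of $j^*$.** Consider a failed test with $m\ge j^*$. By (5) and the inequality $h_{x,\alpha}\le h$, both functions passed to Slide are nonpositive at $x^\circ$. Hence $x^\circ\in\mathcal C$, and the projection decreases $\|c_{j^*}-x^\circ\|^2$ by at least $d_{j^*}^2$. Over all such tests, $\sum d_{j^*}^2\le D^2$.

For $d\in[0,D]$, we have $\chi(d)\le Md^2/D^2$ and $\chi(d)\le2M/\sqrt{RK}\le1/8$. Using $1-s\ge e^{-2s}$ on $[0,1/2]$, we obtain

$$
W\ge w_{j^*}\ge\exp(-2M-2\kappa V)\ge e^{-34M}. \tag{11}
$$

**The number of tests.** In a failed test, $\mathcal C$ is disjoint from $\mathcal B(c,\rho)$. The distance to a nonempty convex set is a convex function, so the weighted mean of the $d_j$ over $j\le m$ is at least $\rho$. The same holds by definition when $\mathcal C$ is empty. The total weight therefore drops by at least

$$
\frac M{D^2}\sum_{j\le m}w_j(2\rho d_j-\rho^2)\ge\frac{M\rho^2}{D^2}\cdot\frac W2=\frac{MW}{2RK}.
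$$

Initially $W=n\le e^M$. Thus (11) gives $F\le70RK$ at all times. The algorithm terminates after at most $71RK$ tests.

**Many rounds use only levels up to $t_{j^*}$.** At the moment when $m_r$ is used, the indices $j\ge m_r$ carry at least half of the weight. Weights never increase, so each round multiplies $W$ by at most $1-\kappa/2$. At the end,

$$
W\le e^{M-\kappa R/2}=e^{-7M}.
$$

Comparing with (11) gives $V\ge40M^2\ge R/8$.

**The output.** Lemma 3.1 with $r=3R/32$ provides a stored item with $r_{\min}\ge R/16$ and rank at most $R/8$. Since $V\ge R/8$, its first coordinate is at most $j^*$.

By induction over the rounds, the path of each stored item has exactly $r_{\min}$ steps, and each step was made in a round whose item is no larger than the stored one. The output path therefore has $J\ge R/16$ steps, all made at levels $t_m\le t_{j^*}$.

Let $x_i$ be its points, let $z_i$ be the points returned by Slide, and put $\alpha_i=2/(i+1)$. For $h\in\{f,\tilde g\}$, Definition 3.1 gives

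$$
\frac{J(J+1)}2\,h(x_J)=\sum_{i=1}^Ji\,h_{x_{i-1},\alpha_i}(z_i).
$$

By (4), each successful test on this path satisfies

$$
f_{x_{i-1},\alpha_i}(z_i)\le t_{j^*}+K(1+\alpha_iR),\qquad \tilde g_{x_{i-1},\alpha_i}(z_i)\le2+(1+\alpha_iR).
$$

The mean of $1+\alpha_iR$ with weights $i$ is at most $1+4R/(J+1)\le65$. Hence $f(x_J)\le\hat f^*+1+65K\le\hat f^*+66K$ and $\tilde g(x_J)\le67$.

**The cost.** We have $\alpha^\nu/(1+\alpha R)\le R^{-\nu}$ for all $\nu\in[0,1]$, and $S$ has diameter at most $2D/\sqrt{RK}$. By Proposition 5.1, one test makes

$$
O\big(1+N_gR^{-\theta}(RK)^{-(1-\theta)}\big)=O\Big(1+\frac{N_gK^\theta}{RK}\Big)
$$

calls to $g$. For $f$, the additional division by $K$ replaces the factor $K^\theta$ by $K^{(2\nu_f-2)/(1+3\nu_f)}\le1$. So one test makes $O(1+N_f/(RK))$ calls to $f$. There are at most $71RK$ tests, and $RK=O(M^2\log M)=O(\log\mu)$. This gives the stated counts. ∎

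*Proof of Lemma 5.3.* We maintain a point $x$ and a number $G$ with $f(x)\le\hat f^*+G$ and $\tilde g(x)\le67$, starting from $G=66K$. While $G>1$, put $t=f(x)-G/2$ and compute

$$
(z,\omega)=\mathrm{Slide}\big(4(f-t)/G,\ \tilde g,\ \max,\ \mathcal Z\big).
$$

If $\min_{\mathcal Z}\omega\le0$, then $f(z)\le f(x)-G/4$ and $\tilde g(z)\le1$, and we replace $x$ by $z$. Otherwise no point of $\mathcal Z$ has both $f\le t$ and $\tilde g\le0$. Then $\hat f^*>t$, and so $f(x)\le\hat f^*+G/2$. In either case we may replace $G$ by $3G/4$.

There are $O(\log K)$ iterations. Each makes $O(1+N_g)$ calls to $g$ and $O(1+N_f/\sqrt G)$ calls to $f$. The terms $N_f/\sqrt G$ form a geometric series with sum $O(N_f)$. ∎

### B.3 Proof of Theorem 5.1

We use the normalization of Section 5.1. Computing $\hat g^*$ takes $O(1+N_g)$ calls to $g$.

Suppose that $\nu_g=0$. Apply case (ii) of Proposition 5.1 with $\phi=f$, $\psi=\tilde g$, $S=\mathcal Z$ and $\Psi(a,b)=a+(\mu+1)[b]_+$. With $O(1+N_f)$ calls to $f$ and $O(1+N_g)$ calls to $g$, we obtain $z\in\mathcal Z$ such that

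$$
f(z)+(\mu+1)[\tilde g(z)-1]_+\le\hat f^*+1.
$$

Thus $f(z)\le f^*+1$. Since $f(z)\ge\hat f^*-\mu$, we also have $\tilde g(z)\le2$, and so $g(z)\le g^*+3$.

Suppose that $\nu_g>0$. Lemmas 5.1–5.3 give $\hat x\in\mathcal Z$ with $f(\hat x)\le f^*+1$ and $g(\hat x)\le g^*+68$. They use $O(N_f+\log\mu)$ calls to $f$ and $O(N_g(K^\theta+\log K)+\log\mu)$ calls to $g$. Since $\ln K\le K^\theta/\theta$ and $K=O(\Lambda)$, the latter count is $O(N_g\Lambda^\theta+\log\mu)$.

In both cases the normalized errors are at most $70$, so the output satisfies (2). ∎
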